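# The Sample Complexity of Best Scoring Rule Identification with Hidden Actions and No Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many interactions a principal needs to learn an $\epsilon$-optimal scoring rule when the agent's action is hidden and no action-informed oracle is available. With $d$ states and an arbitrary agent, the sample complexity is $\exp\big((\Theta(1)/\epsilon)^{d-1}\big)$ and the minimax regret is $\Theta\big(T/(\log T)^{1/(d-1)}\big)$. The constants do not depend on $d$, and for $d\ge3$ the lower bounds hold with five observable actions. We then consider a rationally inattentive agent with an unknown posterior-separable cost. Given the prior and a sufficient payment range, the sample complexity falls by one exponential, to $(\Theta(1)/\epsilon)^{d-1}$ up to logarithmic factors. No smoothness of the cost is required.

## 1. Introduction

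In principal-agent information acquisition, a principal pays an agent to investigate an unknown state before she makes a decision. Think of a lender who hires an analyst to assess a borrower. The lender announces a scoring rule, which ties the fee to the analyst's forecast and to the eventual outcome. The analyst privately decides what to examine, bears the cost, and submits a forecast. The lender knows neither the analyst's methods nor their costs, so she must learn a good rule by trial and error.

Chen et al. (2023) introduced this learning problem and proved a $\tilde O(T^{2/3})$ regret bound. Wang, Li and Wang (2025) studied best scoring rule identification (BSRI). They find an $\epsilon$-optimal rule in $\tilde O(MK/\epsilon^2)$ rounds when the agent has $K$ actions and $M$ possible beliefs. Both papers assume that the principal observes the action. Both also assume an *action-informed oracle*, which supplies, for every action, a rule that induces it with a margin. Their bounds depend polynomially on that margin.

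These assumptions remove the lender's two basic difficulties: she cannot see what the analyst does, and she does not know what he could do. Chen et al. describe learning with unobserved actions as a hard remaining problem. They also show that regret can be linear without the oracle, in a model that imposes no relation between the payment cap and the principal's utility.

We drop both assumptions and place no bound on $K$ or $M$. We require that the payment cap be at least the range of the principal's utility. Our contributions are as follows.

- **Arbitrary agents.** With utilities and payments in $[0,1]$, the sample complexity of BSRI is $\exp((\Theta(1)/\epsilon)^{d-1})$ (Theorems 1 and 2). The minimax regret is $\Theta(T/(\log T)^{1/(d-1)})$, with absolute constants, for all $d\ge2$ and $T\ge3$ (Corollary 1).
- **Five actions are as hard as infinitely many.** For $d\ge3$, the lower bound uses five observable actions, of which four are fully known, and a principal with two decisions. Hence no bound polynomial in $K$, $M$ and $1/\epsilon$ survives the removal of the oracle.
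- **Rationally inattentive agents.** Suppose the agent can choose any experiment at an unknown posterior-separable cost, the standard model of costly information in economics. Given the prior and a sufficient payment range, the sample complexity is $\tilde\Theta(\epsilon^{-(d-1)})$ for fixed $d$ (Theorems 3 and 4). For a binary state, $\tilde O(1/\epsilon)$ rounds suffice.

## 2. Related Work

**Online information acquisition.** Chen et al. (2023) and Wang et al. (2025) are the closest works. Cacciamani et al. (2023) obtain $\tilde O(T^{2/3})$ regret with several agents. These bounds depend on the numbers of actions and signals. We know of no earlier minimax rate for BSRI without an oracle.

**Online contract design.** Contract design is the special case in which the agent always learns the state. Zhu et al. (2023) gave the first general regret bounds, and Bacchiocchi et al. (2024) treated agents with few actions. Ai, Simchi-Levi and Zhong (2026) proved that the minimax regret with $d$ outcomes is $\tilde\Theta(T^{d/(d+1)})$. Corollary 1 shows that information acquisition is exponentially harder.

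We borrow two ideas from this literature. One is to mix a contract with the principal's utility to make it robust (Dütting et al., 2021; Zhu et al., 2023). The other is to hide one improvement among equally profitable options (Kleinberg and Leighton, 2003).

**Optimal scoring rules and convex geometry.** Li et al. (2022) show that V-shaped rules are optimal in one dimension. In higher dimensions, extreme convex functions are plentiful (Johansen, 1974), which suggests why $d=2$ and $d\ge3$ differ below. Our lower bound uses Alexandrov's area argument for subgradients (Gutiérrez, 2001). For fixed $d$, our covering bound is due to Bronshtein (1976). We give a proof with absolute constants, using ideas of Dudley (1974) and Kolmogorov and Tikhomirov (1961). Its grid resembles the Minty grid of Ai et al. (2026).

**Rational inattention.** Caplin, Dean and Leahy (2022) and Denti (2022) characterize posterior-separable costs from exact choice data. Müller-Itten et al. (2021) characterize when a new option changes the agent's choice from a menu, and our probes build on a dual criterion of this kind. Whitmeyer and Zhang (2022) study contracts when the cost is known. Our new step is a menu that fixes the agent's dual variable exactly, although the cost is unknown.

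## 3. Preliminaries

**Notations.** The states are $\Omega=\{0,\dots,D\}$, and $d=D+1\ge2$. The belief simplex is $\Delta$, with vertices $e_\omega$. We write $q(f)=\int f\,dq$. On $\mathbb R^d$ we use the standard inner product $\langle\cdot,\cdot\rangle$ and norms $|\cdot|_p$. On $\mathbb R^D$ we use the *normalized* inner product $x\cdot y=\frac1D\sum_ix_iy_i$, its norm $\|x\|$, and the average $\bar x=\frac1D\sum_ix_i$. A $\|\cdot\|$-ball of radius $t$ has volume at most $(\sqrt{2\pi e}\,t)^D\le(5t)^D$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Online information acquisition model

**Interaction protocol.** The agent has a compact set of actions $k$. Each action is a distribution $q_k$ of posterior beliefs together with a cost $c_k\ge0$, and some action is free. Each round proceeds as follows.

1. The principal announces a proper scoring rule $S:\Omega\times\Delta\to[0,B_S]$.
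2. The agent privately takes an action that maximizes expected payment minus cost.
3. He obtains a belief $\sigma\sim q_k$ and reports it, and the principal makes a decision.
4. The state $\omega\sim\sigma$ is revealed, and the agent receives $S(\omega,\sigma)$.

The restriction to proper rules and truthful reports is the usual revelation principle (Chen et al., 2023). Let $\mathcal S$ be the set of such rules.

**Scoring rules as menus.** We call $S(\cdot,\sigma)\in\mathbb R^d$ a *payment vector*. The expected score
$$S(\sigma)=\langle S(\cdot,\sigma),\sigma\rangle=\max_{\sigma'}\langle S(\cdot,\sigma'),\sigma\rangle$$
is convex and continuous. Conversely, a compact menu of payment vectors defines a proper rule, by *selecting* a best vector for each report.

The principal's decisions form a known compact menu of utility vectors in $[0,1]^d$. Its expected score $u(\sigma)$ is her utility at belief $\sigma$. We assume $B_S\ge1$, so that $u\in\mathcal S$.

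**Optimal scoring rule.** The agent's value is $U(S)=\max_k\{q_k(S)-c_k\}$. Let $h^+(S)$ and $h^-(S)$ be the largest and smallest profit $q_k(u-S)$ over his best responses. The benchmark is $h^*=\sup_{S\in\mathcal S}h^+(S)\in[0,1]$.

### 3.2 Learning objectives

**Definition 1 ($(\epsilon,\delta)$-condition).** For $\epsilon,\delta\in(0,1)$, the output $\hat S$ must satisfy $\Pr\big(h^*-h^-(\hat S)\le\epsilon\big)\ge1-\delta$.

The *sample complexity* is the number of rounds used. Our algorithms stop at a predetermined time, so they serve both the fixed confidence and the fixed budget settings. The *regret* is $Th^*$ minus the expected total profit in $T$ rounds.

Our upper bounds allow arbitrary, history-dependent tie-breaking. Our lower bounds hold even if actions are observed, ties favor the principal, and $h^+$ replaces $h^-$ in Definition 1. They use the prior
$$\mu^\circ=\big(\tfrac12,\tfrac1{2D},\dots,\tfrac1{2D}\big).$$

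## 4. Learning the Optimal Scoring Rule

This section develops the tools shared by both algorithms. Proofs of all numbered lemmas and theorems are in the appendix.

### 4.1 From profit to the agent's value

Profit is discontinuous in $S$, whereas $U$ is 1-Lipschitz in the uniform norm on $\Delta$. The standard mixing argument connects the two. For $r\in(0,1)$, write $S^r=(1-r)S+ru$.

**Lemma 1.** For every $S\in\mathcal S$,
$$h^+(S)\le\frac{U(S^r)-U(S)}{r}\le\frac{h^-(S^r)}{1-r}.$$

Thus knowing $U$ to accuracy $O(\epsilon^2)$ is enough to find an $\epsilon$-optimal rule.

### 4.2 Encoding convex functions

For $R\ge1$, let $Z(R,r)$ consist of the points $z\in(r\mathbb Z)^d$ that satisfy $|z|_1\le Rd$ and have a zero coordinate. For continuous $f:\Delta\to\mathbb R$, define
$$\Psi_f(z)=\max_{\sigma\in\Delta}\Big\{\langle z,\sigma\rangle-f(\sigma)-\tfrac d2|\sigma|_2^2\Big\},\qquad f_Z(\sigma)=\max_{z\in Z(R,r)}\{\langle z,\sigma\rangle-\Psi_f(z)\}-\tfrac d2|\sigma|_2^2 .$$

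**Lemma 2.** We have $|Z(R,r)|\le(CR/r)^D$ and $f_Z\le f$. If $|y|_1\le(R-1)d$ and $\langle y,\cdot\rangle\le f$ on $\Delta$, then $f_Z\ge\langle y,\cdot\rangle-r^2/2$ on $\Delta$.

For $b\ge1$, let $\mathcal S_b\subseteq\mathcal S$ consist of the rules whose payment vectors have $\ell_1$ norm at most $bd$.

**Lemma 3.** There is a set $\mathcal C\subseteq\mathcal S_b$ with $\log|\mathcal C|\le(Cb/r)^D$ such that every rule in $\mathcal S_b$ has expected score uniformly within $2r^2$ of that of some member of $\mathcal C$.

## 5. Learning Algorithms and Lower Bounds

### 5.1 Arbitrary agents

Set $b=B_S$. If all the $q_k$ have the same known mean $\mu$, with $\mu_{\min}=\min_\omega\mu_\omega>0$, we may instead set $b=1/(d\mu_{\min})$.

> **Algorithm 1: Cover and Test**
> 1. Set $r=\epsilon/8$ and take $\mathcal C$ from Lemma 3.
> 2. For each $S\in\mathcal C$, announce $S^r$ for $\lceil8(bd/r)^2\log(2|\mathcal C|/\delta)\rceil$ rounds.
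> 3. Let $\bar S$ be the announced rule with the highest average profit. Output $\bar S^{\,r}$.

**Theorem 1.** For every agent, Algorithm 1 satisfies the $(\epsilon,\delta)$-condition within $\exp\big((Cb/\epsilon)^{d-1}\big)\log(2/\delta)$ rounds.

Algorithm 1 is an exhaustive search. The main work is to prove that no adaptive algorithm does substantially better.

**Hiding an experiment.** We want an experiment that wins under one rule, yet is very unlikely to win under any rule fixed in advance. Let $X=[-1,1]^D$. An *experiment on $X$* is a finitely supported distribution on $X$ with mean zero. For a finite set $\mathcal E$ of experiments, define
$$\operatorname{Adv}(\nu,F)=\nu(F)-\max_{\nu'\in\mathcal E}\nu'(F).$$
Call $F$ *tame* if it is a finite maximum of functions $a+v\cdot x$ with $|a|\le2$ and $\max_i|v_i|\le2$.

**Lemma 4.** For every $A\ge1$ there is $c(A)\in(0,1/8]$ with the following property. For all $D\ge1$ and $r\in(0,1/8]$, there are a finite set $\mathcal E$, a finitely valued random experiment $\nu_\xi$, and a number $\eta\in[c(A)r^2,1]$ such that:

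- (a) for every convex $F:X\to[0,1]$, $\ \Pr\big(\operatorname{Adv}(\nu_\xi,F)\ge\eta/A\big)\le2\exp\big(-(c(A)/r)^D\big)$;
- (b) for every $\xi$, some tame $F_\xi$ has $\operatorname{Adv}(\nu_\xi,F_\xi)=\eta$.

Moreover, $|\mathcal E|=1$ if $D\ge2$, and $|\mathcal E|\le1/r$ if $D=1$.

We then convert an advantage of order $r^2$ for the agent into a gain of order $r$ for the principal.

**Theorem 2.** Let $d\ge2$, $B_S\ge1$, $\epsilon\le c$ and $u(\sigma)=\max\{3/4,\sigma_0\}$. There is a finite family of agents such that any algorithm satisfying the $(\epsilon,1/3)$-condition on the family uses at least
$$\exp\big((c/\epsilon)^{d-1}\big)$$
rounds in expectation on some member. All actions have mean $\mu^\circ$, and the agents differ only in the belief distribution of one action. They have five actions if $d\ge3$, and $O(1/\epsilon)$ actions if $d=2$.

**Corollary 1.** Let $B_S=1$. For all $d\ge2$ and $T\ge3$, the minimax regret lies between
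$$\frac{cT}{(\log T)^{1/(d-1)}}\quad\text{and}\quad\frac{CT}{(\log T)^{1/(d-1)}}.$$

**Remark 1 (Origin of the exponent).** By Lemma 3, an $\epsilon$-cover of the scoring rules has log-size at most $(C/\epsilon)^{(d-1)/2}$ when $B_S=1$. Theorem 2 has twice this exponent, so the search must be carried out at resolution $\epsilon^2$. For contracts, Ai et al. (2026) showed that this loss can be avoided.

**Remark 2 (A binary state needs many actions).** Let $d=2$ and $B_S=1$. An expected score is an affine function plus $\int(\sigma_1-t)^+\,dm(t)$ for a finite measure $m$. By Carathéodory's theorem, $m$ can be replaced by a measure with at most $K+3$ atoms that preserves its mass, its first moment and the $K$ expected payments. The two extreme tangents are preserved, so payments remain in $[0,1]$.

Menus of size $K+4$ therefore suffice. Rounding them to an $r^2$-grid gives a replacement for $\mathcal C$ of size $(2/r)^{O(K)}$. Hence the number of actions in Theorem 2 is optimal for $d=2$ up to a logarithmic factor.

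### 5.2 Rationally inattentive agents

**Definition 2 (Posterior-separable agent).** The prior $\mu$ is known and has full support. The agent may choose any belief distribution $q$ with mean $\mu$, at cost $q(H)-H(\mu)$. The function $H:\Delta\to\mathbb R$ is convex, continuous and unknown. The principal knows an upper bound $L$ on the cost of learning the state exactly.

Mutual information is one example. After subtracting a linear function, we may assume $H(e_\omega)=0$ for all $\omega$. Dropping a constant, we write $U(S)=\max_qq(S-H)$.

Thus $U(S)$ is the concave envelope of $S-H$ at the interior point $\mu$. A supporting hyperplane there gives a *multiplier* $\lambda\in\mathbb R^d$ with
$$S-H\le\langle\lambda,\cdot\rangle\ \text{ on }\Delta,\qquad U(S)=\langle\lambda,\mu\rangle.\tag{1}$$
A distribution with mean $\mu$ is a best response exactly when the inequality is tight on its support. This is the Lagrangian lemma of Caplin et al. (2022).

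**Anchoring the multiplier.** A response constrains $H$ only relative to $\lambda$, which is unobserved and normally changes with the rule. To hold it fixed, we always offer the agent a bet on each state. Put
$$\Lambda=4(1+L)/\mu_{\min}.$$
The *anchor* $a^\omega$ pays $0$ in state $\omega$ and $-\Lambda$ otherwise. Let $\lambda^\circ$ be a multiplier of the menu of anchors, and define
$$H^\circ=H+\langle\lambda^\circ,\cdot\rangle,\qquad\varphi(v)=\max_{\sigma\in\Delta}\{\langle v,\sigma\rangle-H^\circ(\sigma)\}.$$
To *probe* $v\in[-5\Lambda,5\Lambda]^d$, the principal offers the anchors together with $v$. She adds $5\Lambda$ to all payments, which makes them nonnegative and leaves incentives unchanged.

**Lemma 5.** Consider any best response to a probe of $v$. If $\varphi(v)<0$, then $v$ is never selected. If $\varphi(v)>0$, then $v$ is selected with probability at least $\mu_{\min}/2$.

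This probability does not shrink as $\varphi(v)\downarrow0$. Since $\varphi(y-t\mathbf1)=\varphi(y)-t$, bisection over $t$ evaluates $\varphi(y)$ with logarithmically many probes. The grid values that we need then follow from
$$\Psi_{H^\circ}(z)=\min_{y\in[-2\Lambda,2\Lambda]^d}\Big\{\varphi(y)+\frac{|z-y|_2^2}{2d}\Big\}\qquad(|z|_1\le\Lambda).\tag{2}$$

> **Algorithm 2: Anchor and Probe**
> 1. Set $r=\epsilon/6$ and $Z=Z(\Lambda/d,r)$.
> 2. For each $z\in Z$, compute the value of (2) to within $r^2/2$, evaluating $\varphi$ by probes. Call the result $\hat\Psi(z)$.
> 3. Set $\hat H(\sigma)=\max_{z\in Z}\{\langle z,\sigma\rangle-\hat\Psi(z)\}-\frac d2|\sigma|_2^2$. Set $\hat U(S)=\max_qq(S-\hat H)$, over $q$ with mean $\mu$.
> 4. Let $\mathcal S'=\{S\in\mathcal S:\sum_\omega\mu_\omega S(e_\omega)\le1+L\}$. Choose $\bar S\in\mathcal S'$ maximizing $\hat U(S^r)-\hat U(S)$ to within $r^2$. Output $\bar S^{\,r}$.

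**Lemma 6.** If Step 2 succeeds, then $|\hat U(S)-U(S)+\langle\lambda^\circ,\mu\rangle|\le r^2$ for all $S\in\mathcal S'$.

**Theorem 3.** Let $B_S\ge10\Lambda$. For every posterior-separable agent, Algorithm 2 satisfies the $(\epsilon,\delta)$-condition within
$$\Big(\frac{C(1+L)}{d\,\mu_{\min}\,\epsilon}\Big)^{d-1}\cdot\frac{\log^C(\Lambda/\epsilon)\,\log(2/\delta)}{\mu_{\min}}$$
rounds.

**Theorem 4.** Let $d\ge2$, $B_S\ge1$, $\mu=\mu^\circ$, $L=1$ and $\epsilon\le c$. There is a utility $u$ for which any algorithm satisfying the $(\epsilon,1/3)$-condition on all posterior-separable agents uses at least $(c/\epsilon)^{d-1}$ rounds in expectation on one of them.

The agents of Theorem 2 also have prior $\mu^\circ$ and can learn the state at cost 1. Since $d\mu^\circ_{\min}\ge1/2$, the four theorems give a comparison within a single setting.

**Corollary 2.** Let the prior be $\mu^\circ$, let learning the state cost at most 1, and let $B_S\ge160D$, $\delta=1/3$ and $\epsilon\le c$. The worst-case sample complexity is $\exp((\Theta(1)/\epsilon)^{d-1})$ for arbitrary agents. For posterior-separable agents it is $(\Theta(1)/\epsilon)^{d-1}$, up to a factor $\log^C(1/\epsilon)$.

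**Remark 3 (Exploration does not depend on the utility).** Only Step 4 of Algorithm 2 uses $u$. One exploration phase therefore yields an $\epsilon$-optimal rule for every decision problem at once.

## 6. Conclusion

We determined the sample complexity of BSRI with hidden actions and no oracle, both for arbitrary agents and for posterior-separable agents. With three or more states, restricting the agent to five observable actions does not change the rate, whereas posterior separability removes an exponential. Our bounds count interactions, and we make no claim of computational efficiency. The minimax regret against posterior-separable agents remains open, as does Theorem 3 under a small payment cap.

## Impact Statement

This work is theoretical. It indicates when incentives for experts can be tuned by experimentation, and when assumptions about the expert are indispensable.

---

## A. Proof of Lemmas 1–3

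**Proof of Lemma 1.** Let $k$ and $k'$ be any best responses to $S$ and $S^r$, respectively. Using each action against the other rule gives
$$r\,q_k(u-S)\le U(S^r)-U(S)\le r\,q_{k'}(u-S)=\tfrac r{1-r}\,q_{k'}(u-S^r).\qquad\square$$

**Proof of Lemma 2.** Choosing the zero coordinate, the signs and the absolute values gives
$$|Z(R,r)|\le d\,2^D\binom{\lfloor Rd/r\rfloor+D}{D}\le(12eR/r)^D.$$
The inequality $f_Z\le f$ follows from the definition of $\Psi_f$.

Fix $\sigma$. The vector $y+d\sigma$ has $\ell_1$ norm at most $Rd$. Subtracting a median coordinate $t$ from every coordinate creates a zero and does not increase this norm. Rounding toward zero then gives a grid point $z=y+d\sigma-t\mathbf1+\zeta$ with $|\zeta|_\infty\le r$. Since $\langle y,\cdot\rangle\le f$,
$$\Psi_f(z)\le-t+\frac{|d\sigma+\zeta|_2^2}{2d}.$$
Expanding the square gives
$$\langle z,\sigma\rangle-\Psi_f(z)-\tfrac d2|\sigma|_2^2\ \ge\ \langle y,\sigma\rangle-\frac{|\zeta|_2^2}{2d}\ \ge\ \langle y,\sigma\rangle-\frac{r^2}2.\qquad\square$$

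**Proof of Lemma 3.** Let $Z=Z(b+1,r)$. Applying Lemma 2 to each payment vector gives $S-r^2/2\le S_Z\le S$. Define the *signature* of $S$ as $(\lfloor\Psi_S(z)/r^2\rfloor)_{z\in Z}$. Rules with the same signature are within $2r^2$ of each other, so it suffices to count signatures.

We list the entries in order of increasing $|z|_1$. At the $2d+1$ points with $|z|_1\le r$ we have $|\Psi_S|\le2bd$, so each of these entries has at most $5bd/r^2$ values.

Any other point can be written as $z=z'+v+v'$, where $v,v'$ are coordinate steps of length $r$, and $z'$, $z'+v$, $z'+v'$ are earlier points of $Z$. The function $\Psi_S$ is the conjugate of a $d$-strongly convex function, so its gradient is $1/d$-Lipschitz. Hence
$$|\Psi_S(z)-\Psi_S(z'+v)-\Psi_S(z'+v')+\Psi_S(z')|\le r^2.$$
The earlier entries therefore leave at most five values for the entry at $z$. Keeping one rule per signature gives
$$\log|\mathcal C|\le|Z|\log5+(2d+1)\log(5bd/r^2)\le(Cb/r)^D.\qquad\square$$

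## B. Proof of Theorem 1

Every rule with $h^+(S)\ge0$ lies in $\mathcal S_b$. This is clear for $b=B_S$. Under a common mean $\mu$, such a rule has expected payment at most 1 at some best response. Jensen's inequality gives $\langle s,\mu\rangle\le S(\mu)\le1$ for each payment vector $s$, so $|s|_1\le1/\mu_{\min}=bd$.

Let $\tilde S\in\mathcal C$ be within $2r^2$ of $S\in\mathcal S_b$. By Lemma 1 and the Lipschitz property of $U$, we have $h^-(\tilde S^r)\ge(1-r)(h^+(S)-4r)$. Therefore
$$\max_{S\in\mathcal C}h^-(S^r)\ge h^*-5r.\tag{3}$$

Realized profits lie in $[-bd,1]$. By Azuma's inequality, with probability at least $1-\delta$, every announced rule has average profit in $[h^--r,\,h^++r]$. On this event $h^+(\bar S)\ge h^*-7r$, and Lemma 1 gives $h^-(\bar S^{\,r})\ge h^*-8r$. Lemma 3 bounds the number of rounds. $\square$

## C. Proof of Lemma 4

### C.1 The case $D\ge2$

The hidden experiment gains when $F$ has corners inside a secret set of small triangles. A bounded convex function cannot have sharp corners in many triangles.

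**First step: placing the triangles.** Split the coordinates into two blocks of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Let $P$ be the plane of vectors that are constant on each block, with orthonormal basis $f_1,f_2$. Unit vectors of $P$ have coordinates of absolute value at most 2.

Let $Y_0$ be a maximal $r$-separated subset of the projection of $[-\frac18,\frac18]^D$ onto $P^\perp$. The projection subtracts block averages, so $Y_0\subseteq[-\frac14,\frac14]^D$. Let $Y_1$ consist of the points of $r(\mathbb Zf_1+\mathbb Zf_2)$ of norm at most $1/8$. The discs of radius $\sqrt2r$ about $Y_1$ cover the disc of radius $1/8$, so $|Y_1|\ge1/(128r^2)$.

The set $Y=Y_0+Y_1$ is $r$-separated, and the balls of radius $2r$ about it cover $[-\frac18,\frac18]^D$. Comparing volumes gives
$$n:=|Y|\ge(40r)^{-D}.$$

Set $J=\lceil1456A\rceil$ and $\rho=r/(24J)$. Fix unit vectors $g_1,g_2,g_3\in P$ with sum zero. To each $y\in Y$ attach $J^2$ triangles. Their centers are $o=y+2\rho(if_1+jf_2)$ for $0\le i,j<J$, and their vertices are $o+\rho g_l$. Each center is within $r/8$ of $y$. The triangles have disjoint relative interiors and lie in $[-\frac34,\frac34]^D$.

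For a triangle $Q$ with center $o$, define
$$\chi_Q(F)=2\sum_{l=1}^3F(o-\tfrac\rho2g_l)-\frac53\sum_{l=1}^3F(o+\rho g_l)-F(o).$$
The first sum runs over the edge midpoints. The functional $\chi_Q$ vanishes on affine functions.

**Second step: an area bound.** We claim that every convex $F:X\to[0,1]$ satisfies
$$\sum_Q\big(\chi_Q(F)^+\big)^2\le n\,(91\rho r)^2.\tag{4}$$

Restrict $F$ to one plane $y_0+P$, and take a triangle $Q$ in it with $\chi=\chi_Q(F)>0$. Subtract the affine function that agrees with $F$ at the vertices. Call its slope $p_Q\in P$, and call the result $G$. The values $m_l$ of $G$ at the midpoints are nonpositive, and convexity gives $G\ge2m_l$ on edge $l$. So on the whole boundary of $Q$,
$$G\ge2\sum_lm_l=G(o)+\chi.$$

Let $p\in P$ satisfy $\|p-p_Q\|<\chi/\rho$. Then $F(x)-p\cdot x$ is strictly larger on the boundary of $Q$ than at $o$. By convexity, it attains its minimum over $X\cap(y_0+P)$, and does so only in the interior of $Q$. The open discs of slopes obtained from different triangles in this plane are therefore disjoint.

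Each such $p$ is a subgradient of the restriction at a point of $Q$. From that point one can move a distance $1/8$ in any direction of $P$ and stay in $X$. Since $0\le F\le1$, this gives $\|p\|\le8$. Comparing areas, the plane contributes at most $64\rho^2$ to the left side of (4). There are $|Y_0|\le128r^2n$ planes, which proves (4).

**Third step: the experiments and part (a).** Draw one of the $nJ^2$ triangles uniformly. Output its center with probability $1/6$, and otherwise a uniform vertex. Mix this distribution equally with a point mass at the negative of its mean. Call the result $\nu_0$, and set $\mathcal E=\{\nu_0\}$.

For each $y\in Y$, choose one of its $J^2$ triangles $\xi_y$, uniformly and independently. Define $\nu_\xi$ like $\nu_0$, except that a chosen triangle outputs a uniform edge midpoint. The mean is unchanged, and
$$\operatorname{Adv}(\nu_\xi,F)=\frac1{12nJ^2}\sum_{y\in Y}\chi_{\xi_y}(F).$$

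Set $\eta=\rho r/(96J^2)=r^2/(2304J^3)$. If $\operatorname{Adv}(\nu_\xi,F)\ge\eta/A$, then
$$\sum_y\chi_{\xi_y}(F)^+\ge\frac{n\rho r}{8A}\ge\frac{182\,n\rho r}{J}.$$
By (4) and Cauchy–Schwarz, the sum on the left has mean at most $91n\rho r/J$. Its terms are independent, and (4) also bounds the sum of their squared ranges. Hoeffding's inequality bounds the probability of the event by $\exp(-2n/J^2)$. Since $n\ge(40r)^{-D}$, part (a) follows.

**Fourth step: part (b).** For each chosen triangle with center $o$, take the three *sites* $o-\frac r8g_l$. They lie in $[-\frac34,\frac34]^D$, so
$$F_\xi(x)=\max_{\text{sites }s}\{2s\cdot x-\|s\|^2\}$$
is tame. The maximum is attained at the site nearest to $x$. A point of a chosen triangle is within $r/6$ of that triangle's sites, and more than $r/2$ from all other sites. Hence, on that triangle,
$$F_\xi(o+x)=(\text{an affine function of }x)+\tfrac r4\max_l(-g_l\cdot x).$$
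The last term is $0$ at the center and $\rho r/8$ at each vertex and midpoint. So $\chi_{\xi_y}(F_\xi)=\rho r/8$ for every $y$, and $\operatorname{Adv}(\nu_\xi,F_\xi)=\eta$.

### C.2 The case $D=1$

Here the area bound is unavailable. We use additional experiments to penalize concentrated curvature.

**The experiments.** Let $n=\lfloor1/(4r)\rfloor$, $s=1/(4n)$ and $z_j=(4j-2)s$ for $1\le j\le n$. Let $\pi_t$ be uniform on $\{t,-t\}$, and define the measure
$$E_t=\pi_t+(1-t^2)\pi_1+t^2\pi_0,$$
which has mass 2. For $\xi\in\{\pm1\}^n$, let $I_\xi$ be the average over $j$ of the following distributions: $\pi_{z_j}$ if $\xi_j=-1$, and $\frac12(\pi_{z_j-s}+\pi_{z_j+s})$ if $\xi_j=1$. Let $I$ be the average of $I_\xi$ over all sign vectors. With $\mathcal G=\{0,2s,\dots,1\}$, define
$$\mathcal E=\Big\{\frac{E_t+I}3:t\in\mathcal G\Big\},\qquad\nu_\xi=\frac13\Big(\frac1n\sum_jE_{z_j}+\frac{s^2}4(\pi_0-\pi_1)+I_\xi\Big).$$
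These are experiments, because $1-z_j^2\ge s^2/4$. Also $|\mathcal E|=2n+1\le1/r$. Draw $\xi$ uniformly subject to $\sum_j\xi_j\ge0$, and set $\eta=s^2/12$.

**Part (a).** All these distributions are symmetric, so we may replace $F$ by its even part. Put $\gamma=F(1)-F(0)\ge0$ and $f(t)=F(t)-\gamma t^2$. Then $E_t(F)=F(1)+f(t)$. Define
$$\ell_j=\max_{\mathcal G}f-f(z_j)\ge0,\qquad a_j=\tfrac12\big(F(z_j-s)+F(z_j+s)\big)-F(z_j)\ge0.$$
A direct computation gives
$$3\operatorname{Adv}(\nu_\xi,F)=\frac1n\sum_j\Big(\frac{\xi_ja_j}2-\ell_j\Big)-\frac{\gamma s^2}4.\tag{5}$$
By convexity,
$$2a_j\le\tfrac12\big(F(z_j-2s)+F(z_j+2s)\big)-F(z_j)\le4\gamma s^2+\ell_j.$$
So $\hat a_j=\min\{a_j,2\gamma s^2\}$ satisfies $\xi_ja_j/2-\ell_j\le\xi_j\hat a_j/2$.

A positive advantage therefore requires $\gamma>0$ and $\sum_j\xi_j\hat a_j>n\gamma s^2/2$. For independent signs, Hoeffding's inequality bounds the probability of this event by $e^{-n/32}$. Conditioning on $\sum_j\xi_j\ge0$ at most doubles it, and $n\ge1/(8r)$.

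**Part (b).** Let $F$ be the even piecewise linear function with values $t^2$ at $t\in\mathcal G$, and $t^2+\xi_js^2$ at $t=z_j\pm s$. Its second differences are nonnegative, and its slopes and intercepts lie in $[-2,2]$. So it is tame. In (5) we have $\gamma=1$, $\ell_j=0$ and $a_j=(1+\xi_j)s^2$, which gives $\operatorname{Adv}(\nu_\xi,F)\ge\eta$. Scaling $F$ down gives equality. $\square$

## D. Proof of Theorem 2 and Corollary 1

Both lower bounds in this paper use the following coupling.

**Lemma 7.** Fix a baseline agent and a random agent indexed by $\xi$. Call a rule $S$ *uninformative* if both agents respond to it with the same action and $h^+_\xi(S)\le h^*_\xi-g$. Suppose each fixed rule is uninformative with probability at least $1-p$.

Then, with probability at least $1-(T+1)p$, all rules that an algorithm announces or outputs within $T$ rounds against agent $\xi$ are uninformative. If $\epsilon<g$, the $(\epsilon,1/3)$-condition requires at least $\frac13\lfloor1/(3p)\rfloor$ rounds in expectation for some $\xi$.

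**Proof.** Run the algorithm against the baseline agent. The at most $T+1$ rules that it produces are independent of $\xi$, so a union bound applies. When they are all uninformative, the run against agent $\xi$ can be coupled to be identical.

For the second claim, take $T+1=\lfloor1/(3p)\rfloor$. The algorithm stops and succeeds within $T$ rounds with probability at most $1/3$. It must therefore run longer with probability at least $1/3$. $\square$

**Proof of Theorem 2.** Fix the constants
$$w=\tfrac1{20},\qquad\beta=\tfrac{11w}{112},\qquad\gamma=\tfrac w{1600},\qquad A=\tfrac2\gamma.$$
Note that $9\beta\le3/56$. Apply Lemma 4, and define $\kappa>0$ by $\kappa^2\beta=2\gamma\eta/7$. Then $cr\le\kappa\le1/8$.

Identify $\mathbb R^D$ with the affine hull of $\Delta$ through $\sigma_i=(1+x_i/8)/(2D)$ for $i\ge1$. The origin corresponds to $\mu^\circ$. The cube $X$ corresponds to a set of beliefs with $\sigma_0\in[\frac7{16},\frac9{16}]$.

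Let $\sigma^\theta$ put mass $\theta$ on state 0 and spread the rest uniformly. Let $V$ be uniform on $\{\sigma^0,\sigma^1\}$, and let $N$ be uniform on $\{\sigma^{1/4},\sigma^{3/4}\}$. For an effort level $\alpha\in[0,1]$ and an experiment $\nu$, set
$$q_{\alpha,\nu}=(1-\alpha)\big(\tfrac12\nu+\tfrac12N\big)+\alpha\big(\tfrac47\nu+\tfrac37V\big).$$
This distribution has mean $\mu^\circ$, and $q_{\alpha,\nu}(u)=\frac34+\frac{3\alpha}{56}$. Agent $\xi$ has the following $3|\mathcal E|+2$ actions. The baseline agent has all but the last.

| Belief distribution | Cost |
|---|---|
| $q_{0,\nu}$, for $\nu\in\mathcal E$ | $0$ |
| $q_{1-\kappa,\nu}$, for $\nu\in\mathcal E$ | $(1-\kappa)\beta$ |
| $q_{1,\nu}$, for $\nu\in\mathcal E$ | $(1+\kappa^2)\beta$ |
| full revelation of the state | $1$ |
| $q_{1,\nu_\xi}$ (the *secret action*) | $(1+2\kappa^2)\beta$ |

Ties are broken in the principal's favor, and then by a fixed order.

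**First step: any baseline action that is a best response yields profit at most**
$$h^\circ=\tfrac34+\tfrac3{56}-8(1+\kappa)\beta\ \ge\ \tfrac34.$$
If full revelation is a best response, it is paid at least 1, so the profit is at most 0. Effort $\alpha=0$ yields at most $3/4$.

For the other actions, put $t=q_{1,\nu}(S)-q_{0,\nu}(S)$. Coordinatewise, $\sigma^{3/4}\ge\frac34\sigma^1$ and $\sigma^{1/4}\ge\frac34\sigma^0$. Properness and nonnegative payments then give $4N(S)\ge3V(S)$. Since $8q_{0,\nu}-7q_{1,\nu}=4N-3V$, we obtain $q_{0,\nu}(S)\ge7t$. The profit at effort $\alpha$ is therefore at most
$$\tfrac34+\tfrac{3\alpha}{56}-(7+\alpha)t.$$

- If $\alpha=1$, comparison with effort $1-\kappa$ gives $t\ge(1+\kappa)\beta$. The profit is at most $h^\circ$.
- If $\alpha=1-\kappa$, comparison with effort $0$ gives $t\ge\beta$. The profit is at most $\frac34+\frac3{56}-8\beta-\kappa(\frac3{56}-\beta)\le h^\circ$.

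**Second step: $h^*_\xi\ge h^\circ+7\kappa\beta$.** Let $m=\max_{\nu\in\mathcal E}\nu(F_\xi)$, and define
$$S(\sigma)=\max\Big\{w\sigma_0,\ \ w(1-\sigma_0),\ \ \tfrac{5w}8+\gamma\big(F_\xi(\sigma)-m\big)\Big\}.$$
An affine piece $a+v\cdot x$ of $F_\xi$ equals $a-8\bar v$ at $e_0$, and $a+16v_i-8\bar v$ at $e_i$. It is therefore bounded by 50 in absolute value on $\Delta$. So every affine piece of the third term lies in $[\frac{9w}{16},\frac{11w}{16}]$ on $\Delta$.

It follows that $S$ comes from a menu with payments in $[0,w]$. It also follows that $S$ equals the third term on $X$, and that $V(S)=w$ and $N(S)=3w/4$.

For $\nu\in\mathcal E$ we have $\nu(S)\le5w/8$, which gives $q_{\alpha,\nu}(S)\le(7+\alpha)\beta$. Thus no baseline action gives the agent more than $7\beta$. The secret action is paid $8\beta+\frac47\gamma\eta=(8+2\kappa^2)\beta$, so it gives him exactly $7\beta$ and is a best response. The principal's profit is $h^\circ+(8\kappa-2\kappa^2)\beta\ge h^\circ+7\kappa\beta$.

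**Third step: a fixed rule rarely induces the secret action.** Fix any $S$, and put $F=S-\langle S(\cdot,\mu^\circ),\cdot\rangle$. Then $F$ is convex, nonnegative and zero at $\mu^\circ$. All actions have mean $\mu^\circ$, so $F$ and $S$ rank them in the same way.

Let $\Gamma=\sum_\omega\mu^\circ_\omega F(e_\omega)$. Each belief in $X$ equals $\frac78\mu^\circ+\frac18\sigma'$ for a belief $\sigma'\le2\mu^\circ$. Convexity gives $F\le\Gamma/4$ on $X$, and also $V(F)\le\Gamma$.

Suppose the secret action is a best response. Comparison with full revelation gives $\frac47\Gamma\ge\Gamma-1$, so $\Gamma\le7/3$ and $F$ maps $X$ into $[0,1]$. Comparison with the actions $q_{1,\nu}$ gives $\frac47\operatorname{Adv}(\nu_\xi,F)\ge\kappa^2\beta$, that is, $\operatorname{Adv}(\nu_\xi,F)\ge\eta/A$. By Lemma 4(a), this has probability at most
$$p=2\exp\big(-(c(A)/r)^D\big).$$

When the secret action is not a best response, the first two steps show that $S$ is uninformative with $g=7\kappa\beta\ge cr$. Take $r=C\epsilon$ so that $g>\epsilon$, and apply Lemma 7. $\square$

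**Proof of Corollary 1.** For the lower bound, take $r=c(A)(\log(4T+4))^{-1/D}$, so that $(T+1)p=1/2$. By Lemma 7, the regret is at least $gT/2\ge cT(\log T)^{-1/D}$.

For the upper bound, take $b=1$ and $r=C(\log T)^{-1/D}$. If $r\ge1$, the zero rule suffices. Otherwise, for a suitable $C$, Lemma 3 gives $|\mathcal C|\le\sqrt T$. Run Exp3 on the rules $S^r$ with $S\in\mathcal C$. On $n$ arms with bounded rewards, its expected regret against any fixed arm is $O(\sqrt{Tn\log n})$ (Auer et al., 2002). By (3), the total regret is at most
$$5rT+CT^{3/4}\sqrt{\log T}\le CT(\log T)^{-1/D}.\qquad\square$$

## E. Proof of Lemmas 5–6 and Theorem 3

Recall that $H$ vanishes at the vertices, so $H\le0$ and $H(\mu)\ge-L$. For any belief $\sigma$, there is a belief $\sigma'$ with $\mu=\mu_{\min}\sigma+(1-\mu_{\min})\sigma'$. Convexity therefore gives
$$-L/\mu_{\min}\le H\le0,\qquad q(-H)\le L\ \text{ for every feasible }q.\tag{6}$$
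Evaluating (1) at the vertices shows that any menu containing the anchors has $\lambda\ge0$. The anchors make no positive payments, so $\langle\lambda^\circ,\mu\rangle\le L$. Hence
$$|\lambda^\circ|_1\le L/\mu_{\min},\qquad|H^\circ|\le L/\mu_{\min}.\tag{7}$$

**Proof of Lemma 5.** Suppose $\varphi(v)<0$. Then $\lambda^\circ$ still satisfies the inequality in (1) after $v$ is added. Adding an option cannot lower the agent's value, so $\lambda^\circ$ remains a multiplier. On the support of any best response, the expected score is $H^\circ(\sigma)>\langle v,\sigma\rangle$. So $v$ is never selected.

Now suppose that some best response $q$ selects $v$ with probability less than $\mu_{\min}/2$. We show that $\varphi(v)\le0$. Let $\lambda$ be a multiplier of the probe. Call $\sigma$ an *$\omega$-contact* of $\lambda$ if
$$\langle a^\omega,\sigma\rangle-H(\sigma)=\langle\lambda,\sigma\rangle.$$
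Since $\lambda\ge0$, every $\omega$-contact satisfies $\Lambda(1-\sigma_\omega)\le-H(\sigma)$. By (6), this has two consequences.

- Every $\omega$-contact has $\sigma_\omega\ge3/4$.
- The probability of selecting the anchor of a state other than the realized one is at most $q(-H)/\Lambda\le\mu_{\min}/4$.

Each state has probability at least $\mu_{\min}$, so each anchor is selected with positive probability. Thus $\lambda$ has an $\omega$-contact for every $\omega$. The same argument applies to $\lambda^\circ$.

Let $m=|\lambda-\lambda^\circ|_\infty$, attained at $\omega$. Suppose $\lambda_\omega-\lambda^\circ_\omega=m$; the other case is symmetric. At an $\omega$-contact $\sigma$ of $\lambda$,
$$\langle\lambda,\sigma\rangle=\langle a^\omega,\sigma\rangle-H(\sigma)\le\langle\lambda^\circ,\sigma\rangle.$$
Hence $0\ge\langle\lambda-\lambda^\circ,\sigma\rangle\ge\frac34m-\frac14m$, so $\lambda=\lambda^\circ$. Now (1) gives $\langle v,\cdot\rangle\le H^\circ$, that is, $\varphi(v)\le0$. $\square$

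**Proof of Lemma 6.** Lemma 2 gives $\hat H\le H^\circ+r^2/2$. Hence $\hat U(S)\ge U(S)-\langle\lambda^\circ,\mu\rangle-r^2/2$.

For the other direction, let $\lambda$ be a multiplier of $S\in\mathcal S'$, and let $s$ be a payment vector of $S$. Then $0\le s_\omega\le S(e_\omega)\le\lambda_\omega$. Jensen's inequality and (6) give $\langle\lambda,\mu\rangle=U(S)\le1+2L$. By (1) and (7), the vector $y=s-\lambda+\lambda^\circ$ satisfies
$$\langle y,\cdot\rangle\le H^\circ,\qquad|y|_1\le(1+3L)/\mu_{\min}\le\Lambda-d.$$
Lemma 2 gives $\hat H\ge\langle y,\cdot\rangle-r^2$. Maximizing over $s$ yields $S-\hat H\le\langle\lambda-\lambda^\circ,\cdot\rangle+r^2$. Integrating against any $q$ with mean $\mu$ gives $\hat U(S)\le U(S)-\langle\lambda^\circ,\mu\rangle+r^2$. $\square$

**Proof of Theorem 3.**

**First step: identity (2).** For all $y\in\mathbb R^d$ and $\sigma\in\Delta$,
$$\varphi(y)+\frac{|z-y|_2^2}{2d}\ \ge\ \langle y,\sigma\rangle-H^\circ(\sigma)+\langle z-y,\sigma\rangle-\tfrac d2|\sigma|_2^2.$$
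Let $\sigma$ attain $\Psi_{H^\circ}(z)$, and put $y=z-d\sigma$. By first-order optimality, $\sigma$ also attains $\varphi(y)$, so equality holds. This $y$ lies in $[-2\Lambda,2\Lambda]^d$ because $d\le\Lambda$.

**Second step: the number of rounds.** On this cube, (7) gives $|\varphi|\le3\Lambda$. Bisection therefore probes only vectors in $[-5\Lambda,5\Lambda]^d$, and all shifted payments lie in $[0,10\Lambda]$.

We use the following consequence of the reduction from weak optimization to weak membership, applied to a truncated epigraph (Grötschel et al., 1988, Section 4.3). Consider a convex function on a cube in $\mathbb R^d$ of side at least 1. Suppose the side, the absolute values and the Lipschitz constant are at most $R$. Then a deterministic algorithm computes the minimum to within $\eta$ from $\operatorname{poly}(d,\log(R/\eta))$ evaluations in the cube, each accurate to $\operatorname{poly}(d,\log(R/\eta))$ bits.

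In (2) we may take $R=C\Lambda^2$. So Step 2 needs at most $n=|Z|\operatorname{poly}(d,\log(\Lambda/\epsilon))$ sign tests of $\varphi$. For each test, repeat the probe $\lceil(2/\mu_{\min})\log(n/\delta)\rceil$ times. Answer "$\varphi(v)\ge0$" if $v$ is ever selected, and "$\varphi(v)\le0$" otherwise.

By Lemma 5, all answers are correct with probability at least $1-\delta$. Lemma 2 gives $|Z|\le(C\Lambda/(d\epsilon))^D$. Absorbing the powers of $d$ into $C^D$ gives the stated number of rounds.

**Third step: correctness.** If $h^+(S)\ge0$, the agent's payoff under $S$ is at most 1. Full revelation would give him at least $\sum_\omega\mu_\omega S(e_\omega)-L$, so $S\in\mathcal S'$. The set $\mathcal S'$ is convex and contains $u$, so it is closed under $S\mapsto S^r$.

The constant $\langle\lambda^\circ,\mu\rangle$ cancels in differences. Lemmas 1 and 6 therefore give $U(\bar S^{\,r})-U(\bar S)\ge rh^*-5r^2$. By Lemma 1 again,
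$$h^-(\bar S^{\,r})\ge(1-r)(h^*-5r)\ge h^*-\epsilon.\qquad\square$$

## F. Proof of Theorem 4

We build a cost under which a $D$-dimensional family of experiments is equally profitable, and then change it near one belief. Here we do not normalize the cost at the vertices. Equation (1) still applies, and a best response $q$ yields profit $q(u-H)-\langle\lambda,\mu^\circ\rangle$.

**First step: the baseline.** Let $a=1/24$. For $1\le k\le D$, put
$$\ell_k(\sigma)=\sigma_0-\sum_{i\ge1}\sigma_i-D\sigma_k,\qquad m_k(\sigma)=\ell_k(\sigma)^+/\sigma_0\in[0,1],$$
with $m_k(\sigma)=0$ when $\sigma_0=0$. Define
$$H_0(\sigma)=a\sigma_0\|m(\sigma)\|^2,\qquad u(\sigma)=\tfrac12+H_0(\sigma)+4a\sigma_0\bar m(\sigma).$$
For $\theta\in[0,1]^D$, define $y^\theta\in\mathbb R^d$ by $\langle y^\theta,\sigma\rangle=\frac aD\sum_k(2\theta_k\ell_k(\sigma)-\theta_k^2\sigma_0)$. Then $y^\theta_0\in[0,a]$, and $y^\theta_i=-2a(\bar\theta+\theta_i)$ for $i\ge1$. Comparing term by term gives
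$$H_0(\sigma)-\langle y^\theta,\sigma\rangle\ge a\sigma_0\|m(\sigma)-\theta\|^2,\tag{8}$$
with equality if $\theta_k\ell_k(\sigma)\ge0$ for all $k$.

So $H_0=\max_\theta\langle y^\theta,\cdot\rangle$ is convex. The same formula extends it homogeneously to the nonnegative orthant, where its gradient away from the origin is $y^{m(\sigma)}$. The function $u$ is the maximum of a compact family of linear functions with coefficients in $[\frac12-12a,\frac12+5a]\subseteq[0,1]$. It is therefore a valid utility.

**Second step: the baseline profit is at most $1/2$.** Fix a rule $S$, with multiplier $\lambda$ and best response $q$. Take $\sigma$ in the support of $q$, with payment vector $s\ge0$. By (1), the function $H_0-\langle s-\lambda,\cdot\rangle$ is nonnegative on the orthant and zero at $\sigma$. Differentiating in the direction of each $e_\omega$ gives $\lambda\ge-y^{m(\sigma)}$.

Some support point has $\sigma_0\le1/2$, and there $m(\sigma)=0$. Hence $\lambda_0\ge0$. Summing the inequalities for $i\ge1$ gives $\langle\lambda,\mu^\circ\rangle\ge2a\bar m(\sigma)$ throughout the support. Since $q(\sigma_0)=1/2$, the profit is
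$$\tfrac12+4a\,q(\sigma_0\bar m)-\langle\lambda,\mu^\circ\rangle\le\tfrac12.$$

**Third step: the alternatives.** Let $r\le1/8$, and let $Y$ be a maximal $2r$-separated subset of $[\frac18,\frac14]^D$. Comparing volumes gives $|Y|\ge(80r)^{-D}$. For $z\in Y$, put
$$y=y^z+ar^2e_0,\qquad H_z=\max\{H_0,\langle y,\cdot\rangle\}.$$
Since $0\le H_z\le2a$, full revelation costs at most 1. By (8), $H_z$ differs from $H_0$ only on the set $\{\sigma:\|m(\sigma)-z\|<r\}$. These sets are pairwise disjoint.

Let $\theta=z+r\mathbf1$ and $t_k=(1+\bar\theta)/2-\theta_k\in(0,1)$. Consider the experiment that says "yes" with probability 1 in state 0, and with probability $t_k$ in state $k$. The belief after "yes" has $m(\sigma)=\theta$. By the equality case of (8), $H_z=H_0=\langle y,\cdot\rangle$ at that belief. The belief after "no" has $\sigma_0=0$, and there $H_z=H_0=0$.

Offer the menu $\{y^+,y^-\}$ of the positive and negative parts of $y$, and put $\lambda=y^-$. Then
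$$S-\langle\lambda,\cdot\rangle=\max\{\langle y,\cdot\rangle,0\}\le H_z,$$
with equality at both beliefs. So the experiment is a best response under $H_z$, with multiplier $\lambda$. Since $\langle\lambda,\mu^\circ\rangle=2a\bar z$,
$$h^*_z\ge\tfrac12+2a\bar\theta-2a\bar z=\tfrac12+\tfrac r{12}.$$

**Fourth step: indistinguishability.** By Carathéodory's theorem, the baseline agent has, for each rule $S$, a principal-optimal best response $q$ with at most $d+1$ atoms. Let him use it. For all but at most $d+1$ points $z\in Y$, we have $H_z=H_0$ on these atoms.

For such $z$, the inequality $H_z\ge H_0$ shows that $q$ remains a best response. It also shows that every best response under $H_z$ is a best response under $H_0$. So $q$ remains principal-optimal, and $h^+_z(S)\le1/2$. We let agent $z$ use $q$ as well.

For uniform $z\in Y$, Lemma 7 applies with $g=r/12$ and $p=(d+1)(80r)^D\le(240r)^D$. Taking $r=13\epsilon$ completes the proof. $\square$
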